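# Worst-case critical values of graph-based tests on sparse and dense graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized edge-count test is usually calibrated with the $\chi^2_2$ distribution. Zhu and Chen gave conditions on the graph that justify this, and suggested from simulations that the $\chi^2_2$ critical value stays conservative when the approximation fails. We show that it does not, and we find how much it must be raised. Fix the ratio of the sample sizes and let the level $\alpha$ tend to zero. If $K=o(\log(1/\alpha))$, the smallest critical value valid for every $K$-MST and every total sample size is asymptotically $\Lambda K$ times the $\chi^2_2$ value. Here $\Lambda$ is an explicit function of the ratio, equal to $2$ for equal sample sizes. For larger $K$ the factor saturates at order $\log(1/\alpha)$. With equal sample sizes the same holds for $K$-nearest neighbor graphs. The factor $\Lambda K$ is attained by i.i.d. high-dimensional $t$ data with a small cluster of outliers. The calibration also fails at conventional levels: on the $3$-nearest neighbor graph of $t$ data of high enough dimension, with equal sample sizes, the nominal 5% test has limiting size 25%.

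## 1. Introduction

Suppose that $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ are independent samples from $F_X$ and $F_Y$, and that $H_0:F_X=F_Y$ is to be tested. Graph-based tests join similar observations by edges and count the edges within each sample. They need only a distance, so they suit high-dimensional and non-Euclidean data. Their $p$-values are often read from a limiting distribution, especially at small levels, where permutation is expensive. This paper determines how wrong the resulting critical values can be.

### 1.1 A review of edge-count tests

Let $G$ be a simple graph on the $N=m+n$ pooled observations, with $|G|$ edges. Two choices are standard.

- The $K$-MST is the union of $K$ successive minimum spanning trees, each avoiding the edges of the earlier ones (Friedman and Rafsky, 1979).
- The $K$-NNG joins two observations if either is among the $K$ nearest neighbors of the other.

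We assume throughout that the pairwise distances are distinct.

Let $R_1$ and $R_2$ count the edges inside samples $X$ and $Y$, and put
$$R_w=\frac{(n-1)R_1+(m-1)R_2}{N-2},\qquad R_{\rm diff}=R_1-R_2 .$$
Under the permutation null distribution $\mathsf P_{\rm P}$, sample $X$ is a uniformly random set of $m$ nodes. Let $Z_w$ and $Z_{\rm diff}$ be $R_w$ and $R_{\rm diff}$ standardized under $\mathsf P_{\rm P}$. We consider only graphs for which both variances are positive.

The weighted test uses $Z_w$ (Chen, Chen and Su, 2018), and the max-type test uses $\max\{Z_w,|Z_{\rm diff}|\}$ (Chu and Chen, 2019). The generalized edge-count statistic of Chen and Friedman (2017) equals
$$S=Z_w^2+Z_{\rm diff}^2$$
(Chu and Chen, 2019). With $\ell=\log(1/\alpha)$, its $\chi^2_2$ critical value at level $\alpha$ is $2\ell$.

### 1.2 Limitations of existing results on the null tail

Zhu and Chen (2021) proved that $S$ converges in distribution to $\chi^2_2$ under conditions that allow both sparse and dense graphs. In their Section 3.2 they simulated graphs that violate these conditions. The right tail of $S$ appeared lighter than that of $\chi^2_2$. They suggested that the usual critical value may therefore still control the type I error, and left the question for future study.

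Related limit theorems are known for independent labels. Bhattacharya et al. (2022) described all limits of quadratic forms on graphs, including the normal variance mixtures produced by hubs. Athreya et al. (2026) characterized asymptotic normality of the within-sample edge count. These results do not control the tail uniformly over graphs and sample sizes.

Uniform bounds follow from the Hanson–Wright type inequalities of Sambale and Sinulis (2022) and Zou et al. (2026). For $S$ they give critical values of order $\ell^2$, without sharp constants. They give nothing better on sparse graphs with hubs, where the operator and Frobenius norms of the centered adjacency matrix are comparable.

### 1.3 Our contribution

For a fixed sample-size ratio and small $\alpha$, we show that the worst-case critical value on $K$-MSTs has order $\ell\min\{K,\ell\}$. For $K=o(\ell)$ we find its exact constant. With equal sample sizes it is asymptotically $4K\ell$, so the $\chi^2_2$ value must be doubled on the MST and multiplied by ten on the $5$-MST.

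The difficulty lies in the standardization. Hubs can make the permutation variance of $R_w$ stay bounded while $|G|\to\infty$. Hence a concentration bound in terms of $|G|$ cannot work. We center the edges at the hubs and then share the centered contribution among the $K$ trees. This gives a sharp bound in terms of the true variance.

Section 2 states the main results, and Section 3 discusses conventional levels. Sections 4 and 5 contain the proofs.

## 2. Critical values on sparse and dense graphs

Fix a rational $p\in(0,1/2]$ and let $q=1-p$. The size $N$ ranges over the integers for which $m=pN$ is an integer and $m\ge2$. Taking $p\le1/2$ loses nothing, since the samples can be renamed. Put
$$\kappa=\frac{q-p}{2pq\log(q/p)},\qquad \Lambda=\frac{\kappa}{2pq},$$
with $\kappa=1$ when $p=1/2$. For $p=1/2,\ 1/3,\ 1/10$, the values of $\Lambda$ are $2$, $2.43$ and $11.24$. Positive constants $c,C$ depend only on $p$ and may change from line to line.

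For a class $\mathcal G$ of graphs, define
$$t_\alpha(\mathcal G)=\inf\{t:\ \mathsf P_{\rm P}(S\ge t)\le\alpha\text{ for all }N\text{ and all }G\in\mathcal G\text{ on }N\text{ nodes}\}.$$
Let ${\rm MST}_K$ and ${\rm NNG}_K$ be the classes of $K$-MSTs and $K$-NNGs of Euclidean point sets of any dimension.

### 2.1 Sparse graphs

**Theorem 1.** *Let $G$ be a union of $K$ edge-disjoint spanning trees or, if $p=1/2$, any union of $K$ forests. Then for all $N$, $K$ and $t>0$,*
$$\mathsf P_{\rm P}(S\ge t)\le\exp\left\{-\frac{t}{2\Lambda K}\left(1-C\Big(\frac{K^2}{t}\Big)^{1/3}\right)\right\}.$$

Every $K$-NNG is a union of $K$ forests. To see this, order the nodes by increasing distance to their $K$th nearest neighbor. If $j$ precedes $i$ and $ij$ is an edge, then $j$ is among the $K$ nearest neighbors of $i$. So each node has at most $K$ edges to earlier nodes, and these can be placed in different forests.

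The constant $\Lambda$ is sharp, even for the type I error averaged over i.i.d. data. Write $t_\nu(\mu,I_d)$ for the law of $\mu+(\nu/W)^{1/2}g$, where $W\sim\chi^2_\nu$ and $g\sim N(0,I_d)$ are independent.

**Theorem 2.** *Fix $\nu>0$, $\beta>2/\nu$ and $\eta\in(0,1)$. There is $\delta>0$ such that, whenever $1\le K\le\delta\ell$, some integer $s=O_\eta(\ell)$ has the following property. Let*
$$F_X=F_Y=\Big(1-\frac sN\Big)t_\nu(0,I_d)+\frac sN\,t_\nu(\mu,I_d),\qquad d\ge N^\beta,\quad \|\mu\|\ge N^\beta\sqrt d. \tag{1}$$
*Then, on the $K$-MST and on the $K$-NNG,*
$$\liminf_{N\to\infty}\mathsf P\Big(S\text{ is defined and }Z_w\ge\sqrt{(1-\eta)\,2\Lambda K\ell}\Big)>\alpha .$$

**Corollary 3.** *If $\alpha\to0$ and $K=o(\ell)$, then*
$$t_\alpha({\rm MST}_K)\sim 2\Lambda K\ell .$$
*If also $p=1/2$, then $t_\alpha({\rm NNG}_K)\sim4K\ell$. In both cases the worst-case critical values of the weighted and max-type tests are asymptotic to the square roots of these quantities.*

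*Proof.* For the upper bound, apply Theorem 1 with $t=(1+\eta)2\Lambda K\ell$, noting that $K^2/t\to0$. For the lower bound, the probability in Theorem 2 is an average of permutation probabilities, so one of them exceeds $\alpha$. The weighted and max-type statistics both lie between $Z_w$ and $\sqrt S$. ∎

### 2.2 Dense graphs

**Theorem 4.** *Let $\alpha\to0$.*

*(a) $t_\alpha(\text{all graphs})\sim2\kappa^2\ell^2$.*

*(b) $c\,\ell\min\{K,\ell\}\le t_\alpha({\rm MST}_K)\le C\ell\min\{K,\ell\}$, uniformly in $K\ge1$.*

*(c) If $p=1/2$ and $K/\ell\to\infty$, then $t_\alpha({\rm MST}_K)\sim2\ell^2$.*

*When $p=1/2$, parts (b) and (c) also hold for ${\rm NNG}_K$.*

### 2.3 Some brief comments on the constant

Under (1), almost every observation is joined to the same $K$ hubs. The outliers are joined instead to $K$ hubs of their own. After centering, a typical outlier carries $K$ edges of weight $+1$ and $K$ missing edges of weight $-1$.

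When the two sets of hubs fall in opposite samples, these $2K$ terms move together. The variance of $Z_w$ is then multiplied by $K/(2pq)$. The remaining factor $\kappa$ is the optimal sub-Gaussian constant of a standardized Bernoulli variable. It is reached when the number of outliers is of order $\ell$.

## 3. Discussions on the $\chi^2_2$ calibration

### 3.1 Is it safe at conventional levels?

It is not. Let $\zeta_1,\zeta_2,\dots$ be independent standardized Bernoulli($p$) variables, and put $V_k=k^{-1/2}\sum_{i\le k}\zeta_i$.

**Proposition 5.** *Fix $K\ge2$, $\nu>0$ and $\beta>2/\nu$. Let $F_X=F_Y=t_\nu(0,I_d)$ with $d\ge N^\beta$. On the $K$-NNG, as $N\to\infty$,*
$$S\xrightarrow{\mathcal D}S_K:=V_K^2+\binom K2^{-1}\Big(\sum_{i<j\le K}\zeta_i\zeta_j\Big)^2 .$$

This covers, for example, $t_5$ data with $d=N$. Take $m=n$.

- $S_3$ equals $6$ with probability $1/4$, and $2/3$ otherwise. The 5% critical value is $5.991$, so the limiting size is 25%. Since $S$ has mean $2$, Markov's inequality shows that no graph gives more than 33.4%.
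- $S_5$ equals $15$ with probability $1/16$, and is otherwise at most $2.2$. The nominal 0.1% test has limiting size 6.25%.

One of the designs simulated by Zhu and Chen is itself a counterexample in the limit.

**Proposition 6.** *Let $G$ consist of a clique on $M$ nodes, where $\sqrt N\ll M\ll N$, together with further edges that form a graph with sum of squared degrees $O(N)$. Then $S\xrightarrow{\mathcal D}(Z^4+1)/2$ under $\mathsf P_{\rm P}$, where $Z\sim N(0,1)$.*

Their generating rule (iii) satisfies these assumptions in probability when its exponent lies in $(1/2,1)$. The limiting sizes of the nominal 5% and 1% tests are then 6.9% and 4.1%.

### 3.2 What is not settled?

The exact constants above concern the limit $\alpha\to0$. We do not find the worst-case size at a fixed level, or the constant when $K$ is comparable to $\ell$. For unequal sample sizes, we also leave open the constant for the $K$-NNG, and for the $K$-MST with $K\gg\ell$. None of the results affects the validity of permutation $p$-values computed from the observed graph.

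## 4. Proof of Theorem 1

Let $I_i$ indicate that node $i$ is in sample $X$, and put
$$\xi_i=\frac{I_i-p}{\sqrt{pq}},\qquad \sigma_i=2I_i-1 .$$
Under $\mathsf P_{\rm P}$ we have $\sum_i\xi_i=0$ and $\sum_i\xi_i^2=N$. Under the bootstrap null distribution $\mathsf P_{\rm B}$, the $I_i$ are independent Bernoulli($p$).

Say that $U$ has *proxy* $v$ if $\mathsf Ee^{\theta U}\le e^{v\theta^2/2}$ for all real $\theta$. Then $\mathsf P(U\ge x)\le e^{-x^2/(2v)}$ for $x\geq 0$. By Hölder's inequality, a sum of variables with proxies $v_1,v_2$ has proxy $(\sqrt{v_1}+\sqrt{v_2})^2$. The inequality of Kearns and Saul (1998), proved in full by Berend and Kontorovich (2013), states that
$$\xi_i\text{ has proxy }\kappa\text{ under }\mathsf P_{\rm B}. \tag{2}$$

### 4.1 Centering and coupling

For a symmetric matrix $A$ with zero diagonal, write
$$Q(A)=\sum_{i<j}A_{ij}\xi_i\xi_j,\qquad \|A\|_1=\sum_{i<j}|A_{ij}|,\qquad \|A\|_2^2=\sum_{i<j}A_{ij}^2 .$$
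Let $\tilde A$ be its $\mathcal U$-centered version (Székely and Rizzo, 2014). It has zero diagonal, and for $i\ne j$,
$$\tilde A_{ij}=A_{ij}-\phi_i-\phi_j,\qquad \phi_i=\frac1{N-2}\Big(\sum_jA_{ij}-\frac1{N-1}\sum_{j<k}A_{jk}\Big).$$
The rows of $\tilde A$ sum to zero. The map $A\mapsto\tilde A$ is an orthogonal projection. It annihilates every matrix whose off-diagonal entries have the form $x_i+x_j$.

Let $\tilde d_i$ be the degree of node $i$ minus $2|G|/N$, and let $V_G=\sum_i\tilde d_i^2$.

**Lemma 7.** *The following hold under $\mathsf P_{\rm P}$.*

*(a) For every $A$,*
$$|Q(\tilde A)-Q(A)|\le C\|A\|_1/N,\qquad 0\le\|A\|_2^2-\|\tilde A\|_2^2\le C\|A\|_1^2/N.$$

*(b) Let $A$ be the adjacency matrix of $G$, and $\Delta=\|\tilde A\|_2^2$. Then*
$$\Delta=|G|-\frac{2|G|^2}{N(N-1)}-\frac{V_G}{N-2},$$
*and, for a number $\omega=1+O(1/N)$,*
$$Z_w=\frac{\omega\,Q(\tilde A)}{\sqrt\Delta},\qquad Z_{\rm diff}=\sqrt{\frac{N-1}{NV_G}}\sum_i\tilde d_i\xi_i .$$

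*(c) $|Z_w|\le C\sqrt\Delta$.*

*Proof.* (a) We have $\sum|\phi_i|\le C\|A\|_1/N$. Since $\sum\xi_i=0$, we get $Q(\tilde A)-Q(A)=\sum\phi_i\xi_i^2$. By orthogonality,
$$\|A\|_2^2-\|\tilde A\|_2^2=\sum_{i<j}(\phi_i+\phi_j)^2=(N-2)\sum\phi_i^2+\Big(\sum\phi_i\Big)^2 .$$

(b) For a graph, $\phi_i=|G|/(N(N-1))+\tilde d_i/(N-2)$, and the last display gives the formula for $\Delta$. Since the rows of $\tilde A$ sum to zero,
$$R_1=pq\,Q(\tilde A)+(m-1)\sum\phi_iI_i,\qquad R_2=pq\,Q(\tilde A)+(n-1)\sum\phi_i(1-I_i).$$
Thus $R_w$ differs by a constant from $pq\,Q(\tilde A)=\sum_{i<j}\tilde A_{ij}I_iI_j$. This sum has mean zero and variance $\Delta(p_2-2p_3+p_4)$, where $p_k=\mathsf E_{\rm P}I_1\cdots I_k=p^k+O(1/N)$. This gives the formula for $Z_w$.

Also $R_{\rm diff}$ differs by a constant from $\sum\tilde d_iI_i$, whose variance is $pqNV_G/(N-1)$.

(c) For distinct $i,j,k,l$, let $D_{ijkl}=\tilde A_{ij}-\tilde A_{il}-\tilde A_{kj}+\tilde A_{kl}$. The $\phi$ terms cancel, so $D_{ijkl}$ is an integer and $|D_{ijkl}|\le D_{ijkl}^2$. The zero row sums give $\sum_{k,l}D_{ijkl}=(N-1)(N-2)\tilde A_{ij}$. Hence
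$$2(N-1)(N-2)\|\tilde A\|_1\le\sum D_{ijkl}^2\le32(N-2)(N-3)\Delta .$$
So $|Q(\tilde A)|\le C\|\tilde A\|_1\le C\Delta$. ∎

To pass from $\mathsf P_{\rm B}$ to $\mathsf P_{\rm P}$ we use Jensen's inequality and the coupling of Hájek (1960). Order the nodes uniformly at random, and let $m'\sim{\rm Bin}(N,p)$ be independent of the order. Let $\xi$ assign the first $m$ nodes to sample $X$, and let $\xi'$ assign the first $m'$. Then $\xi$ has law $\mathsf P_{\rm P}$ and $\xi'$ has law $\mathsf P_{\rm B}$.

**Lemma 8.** *We have $\mathsf P(\xi_i'\ne\xi_i\mid\xi)\le CN^{-1/2}$. There are numbers $\gamma_1,\gamma_2=1+O(N^{-1/2})$ such that*
$$\mathsf E(\xi_i'\mid\xi)=\gamma_1\xi_i,\qquad \mathsf E(\xi'^{\top}\tilde A\xi'\mid\xi)=\gamma_2\,\xi^\top\tilde A\xi .$$

*Proof.* By symmetry, the conditional probability is at most $\mathsf E|m'-m|/m\le CN^{-1/2}$.

Again by symmetry, $\mathsf E(\xi_i'\mid\xi)$ is a function of $\xi_i$. It has mean zero, so it is a multiple of $\xi_i$. For $i\ne j$, $\mathsf E(\xi_i'\xi_j'\mid\xi)$ is a symmetric function of $(\xi_i,\xi_j)$, the same for all pairs. It therefore equals $\gamma_2\xi_i\xi_j+\gamma_3(\xi_i+\xi_j)+\gamma_4$. The last two terms vanish when summed against $\tilde A$.

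These two functions are uniformly within $CN^{-1/2}$ of $\xi_i$ and $\xi_i\xi_j$, which gives the estimates of $\gamma_1$ and $\gamma_2$. ∎

By (2), Lemma 8 and Jensen's inequality, for $N\ge C$,
$$Z_{\rm diff}\text{ has proxy }\kappa(1+CN^{-1/2})\text{ under }\mathsf P_{\rm P}. \tag{3}$$

### 4.2 Sharing the hub edges among the forests

Write $G$ as an edge-disjoint union of $K$ forests, which are spanning trees if $p\ne1/2$. Root each component of each forest. Every node then has at most $K$ parents, one per forest.

Let $Nw_j$ be the total number of children of $j$, so that $\sum_jw_j=|G|/N\le K$. Fix $\varepsilon\in(0,1/2)$ and call the nodes of $H=\{j:w_j>\varepsilon\}$ hubs. There are at most $K/\varepsilon$ of them.

For every node $i$, let $u_i\in\{0,1\}^H$ indicate its parents in $H$, and let $b_i$ count its other parents. The mean of the $u_i$ is $\bar u=(w_j)_{j\in H}$. Define
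$$h_i=\sum_{j\in H}(u_{ij}-w_j)\sigma_j,\qquad Q^\circ=\sum_{i\notin H}\xi_i\Big(h_i+\sum_{j\notin H,\ j\text{ parent of }i}\sigma_j\Big),$$
and
$$\tau^2=\sum_i\|u_i-\bar u\|^2+\sum_ib_i=N\sum_{j\in H}w_j(1-w_j)+N\sum_{j\notin H}w_j .$$

**Lemma 9.** *Under $\mathsf P_{\rm B}$, $Q^\circ$ has proxy $2\kappa K\tau^2$. If $H$ is empty, it has proxy $\kappa K\tau^2$.*

*Proof.* Condition on the labels of the hubs, which fixes all the $h_i$. Let $e_{ik}=1$ if $i$ has a parent $\pi_k(i)\notin H$ in forest $k$, and $e_{ik}=0$ otherwise.

Split $h_i=\sum_kh_{ik}$ into parts of one sign, to be chosen below, and put $z_{ik}=|h_{ik}|+e_{ik}$. Then $Q^\circ=\sum_kQ_k$, where
$$Q_k=\sum_{i\notin H}\xi_i\big(h_{ik}+e_{ik}\sigma_{\pi_k(i)}\big).$$
Integrate out the labels in forest $k$, children before parents, using (2) at each step. This shows that $Q_k$ has proxy $\kappa\sum_iz_{ik}^2$. We combine the forests by Hölder's inequality, in the manner of Janson (2004):
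$$\mathsf E\,e^{\theta Q^\circ}\le\prod_k\big(\mathsf E\,e^{K\theta Q_k}\big)^{1/K}\le\exp\Big(\frac{\kappa\theta^2}2\,K\sum_{i,k}z_{ik}^2\Big). \tag{4}$$

We claim that the parts can be chosen so that
$$K\sum_kz_{ik}^2\le h_i^2+|h_i|b_i+2Kb_i . \tag{5}$$
There are two cases.

- If $|h_i|+b_i\ge K$, make every $z_{ik}$ equal to $(|h_i|+b_i)/K$. The left side of (5) is then $(|h_i|+b_i)^2$. Since $|h_i|\le(K-b_i)+K$, we have $b_i(|h_i|+b_i)\le2Kb_i$, and (5) follows.
- If $|h_i|+b_i<K$, spread $h_i$ evenly over the $K-b_i$ forests with $e_{ik}=0$. The left side is then $Kb_i+Kh_i^2/(K-b_i)$, which is at most $Kb_i+h_i^2+|h_i|b_i$.

We now sum (5) over all $N$ nodes. Let $D_{ij}=\|u_i-u_j\|^2$, which is the Hamming distance between $u_i$ and $u_j$. Then
$$|h_i-h_j|\le D_{ij},\qquad D_{ij}+b_i+b_j\le2K .$$
Since $\sum_ih_i=0$, we have $\sum_ih_i^2\le\frac1{2N}\sum_{i,j}D_{ij}^2$ and $|h_i|\le\frac1N\sum_jD_{ij}$. Therefore
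$$\sum_i\big(h_i^2+|h_i|b_i\big)\le\frac1{2N}\sum_{i,j}D_{ij}(D_{ij}+b_i+b_j)\le\frac KN\sum_{i,j}D_{ij}=2K\sum_i\|u_i-\bar u\|^2 .$$
Thus $K\sum_{i,k}z_{ik}^2\le2K\tau^2$, whatever the hub labels are. If $H$ is empty, then $z_{ik}=e_{ik}$ and $K\sum z_{ik}^2=K\tau^2$. Both claims follow from (4). ∎

The next lemma relates $Q^\circ$ and $\tau^2$ to the test statistic. Put $\rho=1/(2\sqrt{pq})$, so that $2\kappa\rho^2=\Lambda$.

**Lemma 10.** *We have $(1-\varepsilon)\tau^2\le\Delta+12K^2$. Under the coupling,*
$$\big|Q(\tilde A)-\rho\,\mathsf E\big(Q^\circ(\xi')\mid\xi\big)\big|\le CK^2/\varepsilon+C\tau^2/\sqrt N .$$

*Proof.* Node $j$ has degree at most $Nw_j+K$, so $V_G\le N^2\sum w_j^2+3NK^2$. Using $N\ge4$ and $\sum w_j^2\le K$, we get
$$\frac{V_G}{N-2}\le N\sum w_j^2+10K^2 .$$
Also $2|G|^2/(N(N-1))\le2K^2$. By Lemma 7(b),
$$\Delta\ge N\sum_jw_j(1-w_j)-12K^2\ge(1-\varepsilon)\tau^2-12K^2 .$$

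For the second claim, Lemma 7(a) gives $|Q(\tilde A)-Q(A)|\le CK$. Let $k_i$ be the number of parents of $i$. Substituting $\xi_j=\rho(\sigma_j+q-p)$ at the parent end of every edge gives
$$Q(A)=\rho\sum_i\xi_i\sum_{j\text{ parent of }i}\sigma_j+\rho(q-p)\sum_ik_i\xi_i .$$
The last term is zero if $p=1/2$. Otherwise the forests are spanning trees, so $\sum_i(K-k_i)=K$. As $\sum\xi_i=0$, the last term is then at most $CK$ in absolute value.

Again because $\sum\xi_i=0$, we may subtract $\sum_{j\in H}w_j\sigma_j$ from every inner sum. Dropping the terms with $i\in H$ then costs at most $CK|H|$. Hence $|Q(A)-\rho Q^\circ(\xi)|\le CK^2/\varepsilon$.

Finally, $Q^\circ$ is a linear combination of products $\xi_i\sigma_j$. Its coefficients have absolute sum at most
$$2N\sum_{j\in H}w_j(1-w_j)+\sum_ib_i\le2\tau^2.$$
By Lemma 8, $|\mathsf E(Q^\circ(\xi')\mid\xi)-Q^\circ(\xi)|\le C\tau^2/\sqrt N$. ∎

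### 4.3 Completion of the proof

Take $\varepsilon=(K^2/t)^{1/3}$. We may assume that $\varepsilon$ is below a small constant, since otherwise the theorem is trivial for large $C$. It suffices to prove
$$\mathsf P_{\rm P}(S\ge t)\le\frac2\varepsilon\exp\Big\{-\frac{(1-C\varepsilon)t}{2\Lambda K}\Big\}. \tag{6}$$
Indeed $\varepsilon t/K\ge\varepsilon^{-2}$, so the prefactor can be absorbed into $C$. We shall use that $\kappa\le\Lambda K/2$.

*Case 1: $\Delta\le c_0t$.* Here $c_0$ is chosen, by Lemma 7(c), so that $Z_w^2\le t/2$. Then $S\ge t$ forces $Z_{\rm diff}^2\ge t/2$, which is possible only if $N\ge t/2$. By (3), its probability is at most $2\exp\{-(1-C\varepsilon)t/(4\kappa)\}$. This gives (6).

From now on $\Delta>c_0t$. Since $\Delta\le|G|\le KN$, we have $N\ge cK\varepsilon^{-3}$. Lemma 10 gives $\tau^2\le(1+C\varepsilon)\Delta$. Put
$$U=\omega\rho\,\Delta^{-1/2}\,\mathsf E\big(Q^\circ(\xi')\mid\xi\big).$$
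By Lemma 10,
$$|Z_w-U|\le\frac{CK^2}{\varepsilon\sqrt t}+C\sqrt K\le C\varepsilon\sqrt t .$$
By Lemma 9 and Jensen's inequality, $U$ has proxy $(1+C\varepsilon)\Lambda K$. It has half of this proxy if $H$ is empty.

*Case 2: $H$ is not empty.* A hub has degree above $\varepsilon N$, so $\sqrt{V_G}\ge\varepsilon N-2K\ge\varepsilon N/2$. Also $\sum|\tilde d_i|\le4KN$. For every labeling, therefore,
$$Z_{\rm diff}^2\le CK^2/\varepsilon^2=C\varepsilon t .$$
Hence $S\ge t$ forces $|U|\ge(1-C\varepsilon)\sqrt t$, and (6) follows.

*Case 3: $H$ is empty.* Now $U$ and $Z_{\rm diff}$ both have proxy $(1+C\varepsilon)\Lambda K/2$. So $U\cos\vartheta+Z_{\rm diff}\sin\vartheta$ has proxy $(1+C\varepsilon)\Lambda K$ for every $\vartheta$. If $S\ge t$, this combination is at least $(1-C\varepsilon)\sqrt t$ for one of $\lceil1/\varepsilon\rceil$ equally spaced angles. A union bound gives (6). ∎

## 5. Proofs of the remaining results

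### 5.1 The extremal configurations

Call a set of more than $K$ points *$K$-ordered* if it contains *centers* $y_1,\dots,y_K$ with the following property. When the other points of the set are listed by distance from any given point, the centers other than that point come first, in the order of their indices. The *split graph* of the set consists of all pairs that contain a center. The $K$-NNG of a $K$-ordered set is its split graph.

A *two-cluster configuration* consists of two $K$-ordered sets, each with at least $K$ non-centers, such that every distance between the sets exceeds every distance within them.

**Lemma 11.** *The $K$-NNG of a two-cluster configuration is the union of its two split graphs. Its $K$-MST exists, and consists of the two split graphs and $K^2$ edges between the clusters.*

*Proof.* The first claim is immediate. For the second, we show by induction that the $j$th tree consists of $2j-1$ cross edges and one star in each cluster. The star joins $y_j$ to all points of its cluster other than $y_1,\dots,y_j$.

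After $j-1$ trees, the unused edges within a cluster form the complete graph on its points other than $y_1,\dots,y_{j-1}$. Among these points, $y_j$ is the nearest neighbor of all the others. Kruskal's algorithm therefore selects the two stars first. This leaves $2j$ components.

Each earlier tree used at most one edge from any given point to the non-centers of the other cluster, since two such edges would close a cycle with a star. There are at least $K>j-1$ such non-centers. So every point still has an unused edge to the star of the other cluster. The algorithm thus completes a spanning tree with $2j-1$ cross edges. Finally, $\sum_{j\le K}(2j-1)=K^2$. ∎

Points near the center of a high-dimensional distribution tend to become hubs (Radovanović et al., 2010). For $t$ data the effect is extreme.

**Lemma 12.** *Fix $K$, $\nu>0$ and $\beta>2/\nu$, and let $d\ge N^\beta$. A sample of size $N$ from $t_\nu(0,I_d)$ is $K$-ordered with probability tending to one. Under (1), fix $s\ge2K$ and condition on exactly $s$ observations coming from the second component. Then the data form a two-cluster configuration with probability tending to one.*

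*Proof.* Write observation $x_i$ as the location of its component plus $r_ig_i$, where $r_i^2=\nu/W_i$. The tails of $\chi^2_\nu$ give
$$\max_ir_i=O_P(N^{1/\nu}),\qquad \max_ir_i^{-1}=O_P(\sqrt{\log N}).$$
By Bernstein's inequality and a union bound, $\|g_j\|^2/d-1$ and $g_i^\top g_j/d$ are $O_P(\sqrt{\log N/d})$, uniformly in $i\ne j$. Hence, within a component,
$$\frac{\|x_i-x_j\|^2-r_i^2\|g_i\|^2}{d}=r_j^2(1+\epsilon_{ij}),$$
where $\max|\epsilon_{ij}|=O_P(N^{1/\nu-\beta/2}\log N)=o_P(1/\log N)$.

In the large component, the $K+1$ largest $W_j$ are $O_P(\log N)$. Since $\mathsf P(W>x+y)/\mathsf P(W>x)\to e^{-y/2}$ as $x\to\infty$, the gaps between them converge in law to positive variables. So the relative gaps between the $K+1$ smallest $r_j^2$ are of order at least $1/\log N$ in probability. They dominate the errors $\epsilon_{ij}$, and the $K$ points with the smallest $r_j$ serve as centers.

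In the small component, the $r_j$ are a fixed number of continuous variables, and the same conclusion holds. The components are separated because $\max_ir_i\|g_i\|=o_P(\|\mu\|)$. ∎

We next compute $Z_w$ on a two-cluster configuration. Let $H_1$ and $H_2$ be the two sets of centers. Let $L$ be the set of non-centers of the second cluster, and $k=|L|$. Keep $K$ and $k$ fixed while $N\to\infty$.

For either graph in Lemma 11, put $A'_{ij}=A_{ij}-1_{H_1}(i)-1_{H_1}(j)$ for $i\ne j$. Then $A'$ and $A$ have the same centered version. The entries of $A'$ lie in $\{-1,0,1\}$. Apart from at most $3K^2$ pairs, they are $+1$ between $H_2$ and $L$, $-1$ between $H_1$ and $L$, and zero elsewhere. Write
$$D=\sum_{i\in H_2}\xi_i-\sum_{i\in H_1}\xi_i,\qquad T=\sum_{i\in L}\xi_i .$$
By Lemma 7, for large $N$,
$$Z_w\ge\omega\,\frac{DT-CK^2}{\sqrt{2Kk+3K^2}}\qquad\text{whenever }DT>CK^2. \tag{7}$$
As $N\to\infty$, the labels of the $2K+k$ nodes involved converge in total variation to independent ones.

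We also need that $\kappa$ is attained. For each $\eta'>0$ there is $y>0$ such that, for all large $x$ and $k=\lceil x^2/y^2\rceil$,
$$\mathsf P(V_k\ge x)\ge\exp\{-(1+\eta')x^2/(2\kappa)\}. \tag{8}$$
Indeed, Cramér's theorem gives $\mathsf P(V_k\ge y\sqrt k)=\exp\{-k(J(y)+o(1))\}$. Here $J(y)$ is the relative entropy of Bernoulli($p+y\sqrt{pq}$) with respect to Bernoulli($p$). If $p<1/2$, then $J(y)/y^2=1/(2\kappa)$ at $y=(q-p)/\sqrt{pq}$. If $p=1/2$, then $J(y)/y^2\to1/2$ as $y\to0$.

### 5.2 Proof of Theorem 2

Since $\ell\ge1/\delta$, taking $\delta$ small makes $\ell$ large. Let $x^2=2\kappa\ell(1-\eta/2)$, and take $k$ from (8) with $\eta'=\eta/4$. Then $k$ is of order $\ell$, and $k\ge K$ for small $\delta$. Put $s=K+k$.

The probability that exactly $s$ observations come from the second component tends to $e^{-s}s^s/s!\ge1/(3\sqrt s)$. Lemmas 11 and 12 then apply. Given the pooled data, the labels have law $\mathsf P_{\rm P}$.

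Consider the further event that $H_2$ lies in sample $X$, $H_1$ lies in sample $Y$, and $T\ge x\sqrt k$. The limiting probability that all of this occurs is at least
$$\frac{(pq)^K}{3\sqrt s}\,e^{-(1-\eta/4)\ell},$$
which exceeds $e^{-\ell}$ when $\delta$ is small.

On this event $D=K/\sqrt{pq}$. For large $N$, (7) gives
$$Z_w\ge(1-O_\eta(\delta))\,x\sqrt{\frac K{2pq}}=(1-O_\eta(\delta))\sqrt{(1-\eta/2)\,2\Lambda K\ell}.$$
For small $\delta$ this is at least the stated threshold. ∎

### 5.3 Proofs of Propositions 5 and 6

For Proposition 5, Lemma 12 lets us assume that $G$ is a split graph. Let $H_1$ be its set of $K$ centers. The degrees are an affine function of $1_{H_1}$, so $Z_{\rm diff}$ is the standardized version of $\sum_{i\in H_1}\xi_i$.

The matrix $A_{ij}-1_{H_1}(i)-1_{H_1}(j)$ equals $-1$ on pairs inside $H_1$ and zero elsewhere. By Lemma 7,
$$Z_w=-\binom K2^{-1/2}\sum_{i<j,\ i,j\in H_1}\xi_i\xi_j+o(1).$$
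The $K$ labels are asymptotically independent, which proves the proposition. ∎

For Proposition 6, the clique alone has $\Delta\sim M^2/2$ and $V_G\sim M^3$. The further edges alone have $\Delta=O(N)$ and $V_G=O(N)$. Edge counts are additive, so the further edges change $Z_w$ and $Z_{\rm diff}$ by $o(1)$ in $L^2$.

For the clique, put $V=M^{-1/2}\sum_{i\le M}\xi_i$. The hypergeometric central limit theorem gives $V\xrightarrow{\mathcal D}Z$, and $M^{-1}\sum_{i\le M}\xi_i^2\to1$ in probability. By Lemma 7,
$$Z_{\rm diff}=V+o_P(1),\qquad Z_w=(V^2-1)/\sqrt2+o_P(1).$$
So $S\xrightarrow{\mathcal D}Z^2+(Z^2-1)^2/2=(Z^4+1)/2$. ∎

### 5.4 Proof of Theorem 4

**(a)** Put $B=\tilde A/\sqrt{2\Delta}$, so that $Z_w=\omega\,\xi^\top B\xi/\sqrt2$. The eigenvalues $\lambda_j$ of $B$ satisfy $\sum\lambda_j=0$ and $\sum\lambda_j^2=1$. Since $S\le CN^2$, only $N\ge c\sqrt t$ matters. Thus $\omega,\gamma_1,\gamma_2\to1$ uniformly as $t\to\infty$.

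The form $\xi'^\top B\xi'$ is affine in each coordinate. By (2), replacing the coordinates one at a time by independent $N(0,\kappa)$ variables can only increase its exponential moments. Fix $\eta\in(0,1)$ and let $|\theta|=(1-\eta)/(2\kappa)$. Lemma 8 and Jensen's inequality give
$$\mathsf E_{\rm P}\exp(\theta\gamma_2\,\xi^\top B\xi)\le\prod_j(1-2\kappa\theta\lambda_j)^{-1/2}\le e^{1/\eta}.$$
The last step uses $-\log(1-x)\le x+x^2/\eta$ for $|x|\le1-\eta$.

If $S\ge t$, then $Z_{\rm diff}^2\ge\eta t$ or $Z_w^2\ge(1-\eta)t$. With (3), this yields
$$\mathsf P_{\rm P}(S\ge t)\le2e^{-c\eta t}+2e^{1/\eta}\exp\Big\{-(1-o(1))(1-\eta)^{3/2}\frac{\sqrt{2t}}{2\kappa}\Big\}.$$
As $\eta$ is arbitrary, $t_\alpha(\text{all graphs})\le(1+o(1))2\kappa^2\ell^2$.

For the lower bound, take a split graph with $k$ centers and let $N\to\infty$. By Section 5.3, $S\xrightarrow{\mathcal D}S_k$. Since $\zeta_i^2\le q/p$,
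$$2S_k\ge(V_k^2-q/p)_+^2 . \tag{9}$$
Apply (8) with $x^2=2\kappa\ell(1-2\eta')$. For small $\alpha$ we get $S_k\ge(x^2-q/p)^2/2$ with probability greater than $\alpha$. Letting $\eta'\to0$ gives the matching bound.

**(b)** For $K\le\ell$, the upper bound is Theorem 1 with $t=C'K\ell$ and $C'$ large. For $K>\ell$ it follows from (a).

For the lower bound, use a two-cluster configuration, which exists for large $N$ by Lemma 12. In the limit $N\to\infty$, $D$ is a sum of $K$ i.i.d. symmetric, bounded, nondegenerate variables.

Let $j=\min\{K,\lfloor c_1\ell\rfloor\}$, and split this sum into $j$ blocks of size at least $K/(2j)$. By symmetry and the Paley–Zygmund inequality, each block exceeds $c\sqrt{K/j}$ with probability at least $c$. For small $c_1$, therefore,
$$\mathsf P\big(D\ge c\sqrt{Kj}\big)\ge c^{\,j}\ge e^{-\ell/3}.$$
When $\ell$ is large, the central limit theorem gives $\mathsf P(T\ge\sqrt{k\ell})>e^{-2\ell/3}$ for all large $k$. The variables $D$ and $T$ are independent in the limit. Taking $k$ large in (7), we obtain $Z_w\ge c\sqrt{j\ell}$ with probability greater than $\alpha$.

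**(c)** The upper bound is part (a). For the lower bound, let $x^2=2\ell(1-\eta)$, so that $x\to\infty$ and $x=o(\sqrt K)$.

For the $K$-NNG, the binomial moderate deviation estimate gives $\mathsf P(V_K\ge x)=e^{-(1+o(1))x^2/2}>\alpha$. Then (9) gives the claim.

For the $K$-MST, take two cliques on $2K$ nodes each. By Walecki's construction, each is the edge-disjoint union of $K$ Hamiltonian paths. Join the $j$th paths of the two cliques by an edge, using a matching for these $K$ edges. This gives $K$ edge-disjoint spanning trees on $N=4K$ nodes.

Their union is a Euclidean $K$-MST. Indeed, give all pairs distinct lengths close to $1$, with the edges of the first tree shortest, those of the second next, and so on. Lengths close enough to $1$ are realized by a simplex.

For this graph $V_G=K$ and $\Delta=2K^2+O(K)$. Let $T'$ be the sum of the $\xi_i$ over one clique. The sum over the other is $-T'$, so $Q(A)=T'^2+O(K)$ and
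$$Z_w=(1+o(1))\frac{T'^2}{\sqrt2\,K}+O(1).$$
We have $\mathsf P_{\rm P}(T'=2i)=\binom{2K}{K+i}^2\big/\binom{4K}{2K}$. Stirling's formula gives
$$\mathsf P_{\rm P}(T'\ge x\sqrt K)=e^{-(1+o(1))x^2/2}>\alpha .$$
On this event $S\ge(1-o(1))x^4/2=(1-o(1))\,2\ell^2(1-\eta)^2$. Let $\eta\to0$. ∎
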